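\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\PF}{\mathrm{PF}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{A Globally Optimal Expectation-Maximization Exchange Method for Privacy Funnel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The privacy funnel (PF) asks for a release of data $X$ that meets a utility threshold and leaks as little as possible about a secret $S$. The guarantee stated by Chen \textit{et al.} for their alternating expectation minimization (AEM) algorithm is convergence to a stationary point. We add an exchange step that tests two random output letters and preserves feasibility. For every finite source, every threshold and every feasible start, the resulting method converges almost surely to a global minimizer. It uses at most $|\mathcal X|+3$ output letters and makes finitely many exchanges. Its error after $n$ iterations is $o(1/n)$, and it reaches error $\eps$ within $|\mathcal X|\log^3|\mathcal X|\cdot(|\mathcal S|/\eps)^{O(|\mathcal S|^2)}$ iterations in expectation. We also prove that AEM itself always converges. Its limit is stationary except at finitely many thresholds, where stationarity can fail. Away from those thresholds, AEM without exchanges reaches a global minimizer from a random start on $N$ letters, except with probability exponentially small in $N$.
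\end{abstract}

\section{Introduction}

Data that are useful to release are often correlated with facts that should stay private. In the inference framework of \cite{calmon}, the holder of $X$ publishes a randomized version $Y$, and an adversary uses it to learn about a secret $S$. The three variables form the Markov chain
\[S\longleftrightarrow X\longrightarrow Y.\]
Measuring both leakage and utility by mutual information gives the privacy funnel (PF) \cite{makhdoumi},
\begin{equation}\label{pf}
\PF(R)=\min_{P_{Y|X}} I(S;Y)\quad\text{s.t.}\quad I(X;Y)\ge R,
\end{equation}
where $0\le R\le H(X)$. The feasible set is not convex, and Bruno and Vaccaro \cite{bruno} have shown that computing $\PF(R)$ is NP-hard.

The available iterative solvers have local guarantees. Merging algorithms \cite{makhdoumi,ding} search among deterministic mappings. Splitting \cite{drs} and difference-of-convex \cite{dca} methods seek stationary points. The closest work to ours is that of Chen \textit{et al.} \cite{aem}. They derive the alternating expectation minimization (AEM) algorithm from an equivalent relaxation of \eqref{pf}, and their Theorem 2 states that its iterates converge to a stationary point. Such a point can be very poor: the start $Y=X$ never moves and has the largest possible leakage. Their proof also infers convergence from square-summability of the increments, which does not suffice.

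Convergence of the whole sequence has since been proved for related methods. Salek and Hayashi \cite{salek} treat a wiretap objective with strictly positive channels. Chen and So \cite{chenso} treat entropic mirror descent with linear constraints and a continuously differentiable objective. For non-convex objectives, both conclude only stationarity. Neither covers AEM, whose constraint is non-convex and whose gradients and multiplier can be unbounded. Global optimality is known for certain gradient flows with infinitely many particles, provided that the flow converges \cite{chizatbach,petit}. For convex objectives on measures, it can also be obtained by inserting atoms between local descent steps, either by a global search \cite{boyd} or by a birth and death process \cite{fsp}.

In this paper we strengthen the guarantee from stationarity to global optimality, with an explicit iteration bound. We adapt the idea of inserting atoms to the hard constraints of \eqref{pf}. The resulting algorithm converges almost surely to a global minimizer, with no assumption on the source or the threshold (Theorem~\ref{thm:main}). For fixed $|\mathcal S|$, its expected number of iterations is polynomial in $1/\eps$ and nearly linear in $|\mathcal X|$, although the posteriors range over a simplex of dimension $|\mathcal X|-1$. Along the way we prove convergence of AEM in full generality and correct the stationarity claim (Theorem~\ref{thm:conv}). We also show that a large output alphabet can replace the exchanges (Theorem~\ref{thm:wide}).

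\section{Problem Formulation}

Let $K=|\mathcal S|\ge2$, $M=|\mathcal X|\ge2$, $p_i=P_X(x_i)>0$ and $s_{ki}=P_{S|X}(s_k|x_i)$. Put $\sS=(s_{ki})$ and $\hat R=R-H(X)$. Logarithms are natural. We write $\Delta$ for the probability simplex in $\R^M$, $\Delta^\circ$ for its relative interior, $e_i$ for its vertices, and $|x|=\sum_i|x_i|$.

\subsection{Mechanisms and Posterior Laws}

A \emph{mechanism} on a $\sigma$-finite measure space $(\mathcal Y,\nu)$ is a joint density $u:\mathcal Y\to\R_+^M$ with $\int u\,d\nu=p$. On a finite alphabet it is the matrix $u_{ij}=P_{X,Y}(x_i,y_j)$. A letter has mass $r=|u|$ and posterior $w=u/r$, and letters of mass zero are ignored. Following \cite{ww}, we use the law $\mu$ of $w(Y)$. It has mean $p$, and every law on $\Delta$ with mean $p$ arises in this way. Define
\[
f(w)=-H(\sS w),\qquad g(w)=-H(w),\qquad F=\int f\,d\mu,\qquad G=\int g\,d\mu.
\]
We regard $F$ and $G$ as functions of either $u$ or $\mu$. Problem \eqref{pf} is to minimize $F\in[-\log K,0]$ over the \emph{feasible} mechanisms, those with $G\ge\hat R$. The minimum is $F^\star=\PF(R)-H(S)$. By compactness and Carath\'eodory's theorem, it is attained on a finite alphabet.

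A finite mechanism can be \emph{pruned} to $M+1$ letters. If it has more, the vectors $(w_j,g(w_j))$ satisfy a linear relation, whose coefficients sum to zero. Move $r$ along this relation, in a direction that does not increase $F$, until one mass vanishes. This preserves $p$ and $G$.

We use two continuity bounds:
\begin{align}
\PF(R')&\le\PF(R)+R'-R\qquad(R\le R'\le H(X)),\label{lip}\\
|f(v)-f(w)|&\le\sqrt{K|\sS v-\sS w|}.\label{holder}
\end{align}
For \eqref{lip}, disclose $X$ in addition to $Y$ with probability $t$. Utility grows by $tH(X|Y)$ and leakage by $tI(S;X|Y)\le tH(X|Y)$. Bound \eqref{holder} follows from Cauchy--Schwarz and $\int_0^1(1+\log t)^2dt=1$.

\subsection{The AEM Step}

For $w_i>0$ let $a_i(w)=\sum_ks_{ki}\log(\sS w)_k$ and $b_i(w)=\log w_i$. These functions are continuous on $\{w_i>0\}$, and $b_i-\log K\le a_i\le0$. Sums involving them run over the support of $w$. If the support of $v$ lies in that of $w$, then
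\begin{equation}\label{breg}
f(v)=\ip{v}{a(w)}+D(\sS v\|\sS w),\qquad g(v)=\ip{v}{b(w)}+D(v\|w).
\end{equation}
For multipliers $\theta=(\lambda,\alpha)\in[0,\infty)\times\R^M$, put
\begin{gather*}
L_\theta(w)=f(w)-\lambda g(w)+\ip{\alpha}{w},\qquad \ell_i(w;\theta)=a_i(w)-\lambda b_i(w)+\alpha_i,\\
(T_\theta w)_i=w_ie^{-\ell_i(w;\theta)},\qquad \hat T_\theta w=T_\theta w/|T_\theta w|,
\end{gather*}
with $(T_\theta w)_i=0$ when $w_i=0$. Every mechanism satisfies
\begin{equation}\label{dual}
F=\int L_\theta\,d\mu+\lambda(G-\hat R)+\lambda\hat R-\ip{\alpha}{p}.
\end{equation}

After the auxiliary variables of \cite{aem} are eliminated, one AEM step is $u^+=r\,T_{\theta(u)}w$. To define $\theta(u)$, set
\[
\alpha_i(\lambda)=\log\Big(\frac1{p_i}\int w_ie^{\lambda b_i-a_i}d\mu\Big),\qquad
\Gamma(\lambda)=\int\ip{T_{(\lambda,\alpha(\lambda))}w}{b(w)}\,d\mu.
\]
Take the least $\lambda\ge0$ with $\Gamma(\lambda)\ge\hat R$, and $\alpha=\alpha(\lambda)$. Thus $\lambda(\Gamma(\lambda)-\hat R)=0$. This is the root search of \cite{aem}, with $\lambda=0$ when the constraint is inactive.

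Call $u$ \emph{flat} if there are constants $c_i>0$ with $w_i\in\{0,c_i\}$ almost surely. In that case $\Gamma\equiv G(u)$. Otherwise $\Gamma'$ is a positive weighted sum of variances, and $\Gamma(\lambda)\to\sum_ip_i\operatorname{ess\,sup}b_i>G(u)$ as $\lambda\to\infty$. Also $\Gamma$ is right-continuous at $0$, with $-\infty$ allowed as a value. So the step is defined for every feasible $u$.

A feasible $u$ is \emph{stationary} if, for some $\theta$, we have $\lambda(G-\hat R)=0$ and $\ell_i(w;\theta)=0$ almost everywhere on $\{u_i>0\}$ for each $i$. These are the Lagrange conditions on the support of $u$.

The threshold $R$ is \emph{regular} if no flat mechanism has $I(X;Y)=R$. All but finitely many thresholds are regular. Indeed, a flat mechanism has $G=\sum_ip_i\log c_i$. If a second one, with constants $c_i'$, uses the same family of supports, then $\sum_ip_ic_i'/c_i=\E\sum_{i:w_i>0}c_i'=1$. Jensen's inequality and symmetry show that the two have the same $G$. There are finitely many families of supports.

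\section{Uniform Descent and Sparse Near-Optimal Mechanisms}

The algorithm rests on two facts. First, near any level of the objective, the AEM descent has a lower bound that does not depend on the output alphabet. Second, a near-optimal mechanism can be built from posteriors that are easy to sample.

\subsection{Descent Estimation and Convergence of AEM}

Let $\chi(t)=t-1+e^{-t}\ge0$. For a feasible $u$ and any $\theta$, define
\[
\cE(u,\theta)=\int\sum_iw_i\,\chi(\ell_i(w;\theta))\,d\mu+\lambda(G(u)-\hat R).
\]
The second part of the next lemma is a form of the descent estimate in \cite{aem}.

\begin{lemma}\label{lem:descent}
For all $w\in\Delta$ and all $\theta$,
\begin{equation}\label{one}
L_\theta(\hat T_\theta w)\le-\log|T_\theta w|=L_\theta(w)-D(w\|\hat T_\theta w).
\end{equation}
If $u$ is feasible, so is $u^+$, and $F(u)-F(u^+)\ge\cE(u,\theta(u))\ge\frac12\|u-u^+\|_{L^1}^2$.
\end{lemma}
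\begin{proof}
The equality in \eqref{one} follows from $L_\theta(w)=\ip{w}{\ell(w;\theta)}$. For $v=\hat T_\theta w$, \eqref{breg} and data processing give
\[
f(v)\le\lambda\ip{v}{b(w)}-\ip{\alpha}{v}-\log|T_\theta w|,\qquad g(v)\ge\ip{v}{b(w)}.
\]
This proves \eqref{one}. Now take $\theta=\theta(u)$, multiply both inequalities by $|T_\theta w|$, and integrate. Since $\int|T_\theta w|\,d\mu=1$, Jensen's inequality gives $F(u^+)\le\lambda\hat R-\ip{\alpha}{p}$. We also get $G(u^+)\ge\Gamma(\lambda)\ge\hat R$. The same normalization gives
\[
\int\sum_iw_i\chi(\ell_i)\,d\mu=\int L_\theta\,d\mu=D(u\|u^+).
\]
Apply \eqref{dual} and Pinsker's inequality.
\end{proof}

\begin{lemma}\label{lem:kl}
Fix $P_{S,X}$, $R$ and $F_0\in\R$. There are $\bar\tau>0$ and a non-decreasing $\psi:(0,\bar\tau]\to(0,\infty)$ with
\[
\int_0^{\bar\tau}\psi(\tau)^{-1/2}d\tau<\infty,\qquad\lim_{\tau\downarrow0}\psi(\tau)/\tau^2=\infty,
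\]
such that $\cE(u,\theta)\ge\psi(F(u)-F_0)$ for every $\theta$ and every feasible $u$, on any alphabet, with $0<F(u)-F_0\le\bar\tau$.
\end{lemma}

This is an inequality of Kurdyka--\L{}ojasiewicz type \cite{kurdyka}. It needs no bound on the multipliers and no positivity of $\sS$. We prove it in Appendix~\ref{app:kl}. The passage from such an inequality to finite length is standard \cite{abs}.

\begin{theorem}\label{thm:conv}
For every $P_{S,X}$, every $R$ and every feasible start, the AEM iterates satisfy $\sum_n\|u^{(n+1)}-u^{(n)}\|_{L^1}<\infty$. They converge in $L^1$ and almost everywhere to a feasible $u^\infty$, and $F(u^{(n)})-F(u^\infty)=o(1/n)$. If $R$ is regular, then $\theta_n=\theta(u^{(n)})$ converges, and $u^\infty$ is stationary with the limiting multipliers.
\end{theorem}
\begin{proof}
Let $F_0=\lim F(u^{(n)})$, $\tau_n=F(u^{(n)})-F_0$ and $\cE_n=\cE(u^{(n)},\theta_n)$. If some $\tau_n$ is zero, the sequence is constant from then on. Otherwise $\psi(\tau_n)\le\cE_n\le\tau_n-\tau_{n+1}$ for large $n$, so
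\[
\|u^{(n+1)}-u^{(n)}\|_{L^1}\le\sqrt{2\cE_n}\le\frac{\sqrt2\,(\tau_n-\tau_{n+1})}{\sqrt{\psi(\tau_n)}}\le\sqrt2\int_{\tau_{n+1}}^{\tau_n}\psi^{-1/2}.
\]
The right side is summable. Both modes of convergence follow, and $F$ and $G$ pass to the limit by dominated convergence. Moreover,
\begin{equation}\label{rate}
1/\tau_{n+1}-1/\tau_n\ge\psi(\tau_n)/\tau_n^2\to\infty,
\end{equation}
so $\tau_n=o(1/n)$.

Since $\sum_n\cE_n<\infty$, for almost every $y$ with $u_i^\infty(y)>0$ we have
\begin{equation}\label{res}
a_i(w^{(n)}(y))-\lambda_nb_i(w^{(n)}(y))+\alpha_{n,i}\to0.
\end{equation}
Let $R$ be regular. If $G(u^\infty)>\hat R$, then $\cE_n\to0$ forces $\lambda_n\to0$. Otherwise $u^\infty$ is not flat. For some $i$, \eqref{res} then holds at two points with different limits of $b_i$, and subtracting shows that $\lambda_n$ converges. In both cases \eqref{res} gives convergence of $\alpha_n$ and stationarity.
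\end{proof}

\subsection{Sparse Near-Optimal Mechanisms}

Define a \emph{proposal law} $\Pi$ on $\Delta$ as follows. Draw an integer $m\ge1$ with probability $1/(m(m+1))$. Draw $\omega$ uniformly among the probability vectors in $\frac1m\mathbb Z^K$, and draw $I_1,\dots,I_K$ independently from $p$. Output $\sum_l\omega_le_{I_l}$.

Put $M_\eps=\min\{M,(K/\eps)^K\}$. The constants in the exponents $O(K)$ below are absolute. The next proof combines the vertex argument used for perfect privacy in \cite{rassouli}, the empirical rounding of posteriors used in \cite{cheng}, and a resampling of similar source letters.

\begin{lemma}\label{lem:sparse}
For $0<\eps\le1/2$ there is a finitely supported feasible posterior law $\mu$ with $F(\mu)\le F^\star+\eps$ and $\mu\le B\,\Pi$, where $B=(M_\eps K/\eps)^{O(K)}$.
\end{lemma}
\begin{proof}
Start from an optimal finite mechanism. Split each posterior $w$ into vertices of the polytope $\{v\ge0:\sS v=\sS w\}$, which have at most $K$ nonzero entries. This preserves $F$ and does not decrease $G$, because $g$ is convex. So an optimal random posterior can be written as $w=\sum_{l=1}^K\omega_le_{I_l}$ with $H(w)=H(\omega)$.

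Let $\delta=\eps^2/(20K)$. Divide $\mathcal X$ into $J\le\min\{M,\lceil K/\delta\rceil^K\}$ cells, within each of which the columns of $\sS$ differ by at most $\delta$ in $\ell_1$. Merge all cells of probability below $\delta/J$ into the most probable cell. Their total probability is at most $\delta$. If $I\sim p$ and $I'$ is drawn from $p$ conditioned on the cell of $I$, then $I'\sim p$ and $\E|\sS e_I-\sS e_{I'}|\le5\delta$.

Resample each $I_l$ independently in this way. Independently, let $\omega'$ be the empirical distribution of $m=\lceil2K/\eps\rceil$ draws from $\omega$. Put
\[
w'=\sum_l\omega_le_{I_l'},\qquad w''=\sum_l\omega_l'e_{I_l'},
\]
and let $\mu$ be the law of $w''$. Then $\E w''=\E w'=p$ and $\E H(w'')\le\E H(\omega')\le\E H(\omega)$, so $\mu$ is feasible. Since $\E|\sS w-\sS w'|\le5\delta$, \eqref{holder} gives $\E f(w')\le F^\star+\eps/2$. By \eqref{breg}, data processing and the $\chi^2$ bound on divergence,
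\[
\E f(w'')-\E f(w')=\E D(\sS w''\|\sS w')\le\E D(\omega'\|\omega)\le(K-1)/m\le\eps/2.
\]
Each outcome $(\omega',I_1',\dots,I_K')$ has probability at most $(J/\delta)^K\prod_lp_{I_l'}$. The proposal produces it with probability at least $(m+1)^{-K-1}\prod_lp_{I_l'}$. Hence we may take $B=(m+1)^{K+1}(J/\delta)^K$.
\end{proof}

\section{The AEM Algorithm with Exchanges}

\subsection{Algorithm Derivation and Implementation}

Let $u$ be a finite feasible mechanism with slack $\sigma=G(u)-\hat R$. Define
\[
\bar a_i=\frac1{p_i}\sum_ju_{ij}a_i(w_j),\quad\bar b_i=\frac1{p_i}\sum_ju_{ij}b_i(w_j),\quad
\tilde f(v)=f(v)-\ip{\bar a}{v},\quad\tilde g(v)=g(v)-\ip{\bar b}{v}.
\]

\subsubsection{Inserting two letters}
Take posteriors $v^1,v^2$ and masses $t_1,t_2\ge0$ with $z=t_1v^1+t_2v^2\le p$. Replace $u_{ij}$ by $u_{ij}'=u_{ij}(1-z_i/p_i)$ and append the columns $t_1v^1$ and $t_2v^2$. The result $u^{\rm new}$ has marginal $p$. The inequalities $x-1\le x\log x\le x(x-1)$ give
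\[
\sum_jr_j'D(w_j'\|w_j)\le\sum_{i,j}\Big(u_{ij}'\log\frac{u_{ij}'}{u_{ij}}-u_{ij}'+u_{ij}\Big)\le\sum_i\frac{z_i^2}{p_i}.
\]
Applying \eqref{breg} and data processing to each old letter, we obtain
\begin{equation}\label{ins}
F(u^{\rm new})\le F(u)+\sum_lt_l\tilde f(v^l)+\sum_i\frac{z_i^2}{p_i},\qquad
G(u^{\rm new})\ge G(u)+\sum_lt_l\tilde g(v^l).
\end{equation}

\subsubsection{Choosing the masses}
We solve the convex quadratic program in two variables
\begin{equation}\label{qp}
\min_{t_1,t_2\ge0}\ \sum_lt_l\tilde f(v^l)+\sum_i\frac{z_i^2}{p_i}\quad\text{s.t.}\quad z\le p,\quad\sum_lt_l\tilde g(v^l)\ge-\sigma.
\end{equation}
The point $t=0$ is feasible. We call the negative of the optimal value the \emph{gain}. By \eqref{ins}, $u^{\rm new}$ is feasible and lowers $F$ by at least the gain. Using two letters allows one to reduce leakage while the other restores utility.

\begin{algorithm}[h]
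\caption{AEM with exchanges}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input} $p$, $\sS$, $R$, and a finite feasible $u$, for example $Y=X$
\STATE Prune $u$ to at most $M+1$ letters and call it $u^{(0)}$
\FOR{$n=1,2,\dots$}
\STATE Draw $v^1,v^2$ independently from $\Pi$ and solve \eqref{qp}
\IF{the gain is at least $1/n$}
\STATE (Exchange) $u\leftarrow u^{\rm new}$, pruned to at most $M+1$ letters
\ENDIF
\STATE (AEM step) $u\leftarrow u^+$, and set $u^{(n)}=u$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} never holds more than $M+3$ letters. An iteration takes $O(M^2K)$ operations, one scalar root search and the program \eqref{qp}. An exchange adds $O(M^3)$ operations for pruning. As in \cite{aem}, we assume exact arithmetic.

\subsection{Convergence Analysis}

We first show that a random pair is useful whenever the mechanism is not nearly optimal.

\begin{lemma}\label{lem:gain}
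For $0<\eps\le1/2$ there are $\eta,q\in(0,1]$ with
\[
1/(\eta q)\le M\log^3M\cdot(M_\eps K/\eps)^{O(K)}
\]
such that, at every finite feasible $u$ with $F(u)>F^\star+\eps$, the gain is at least $\eta$ with probability at least $q$.
\end{lemma}
\begin{proof}
Since $I(S;Y)\le I(S;X)=\PF(H(X))$, \eqref{lip} shows that $R+\eps<H(X)$. Apply Lemma~\ref{lem:sparse} with threshold $R+\eps/4$ and accuracy $\eps/4$. By \eqref{lip}, this gives $\mu\le B\Pi$ with $F(\mu)\le F^\star+\eps/2$ and $G(\mu)\ge\hat R+\eps/4$. Put
\[
P_1=-\tilde f-\eps/4,\qquad P_2=\tilde g+\sigma.
\]
As $\ip{\bar a}{p}=F(u)$ and $\ip{\bar b}{p}=G(u)$, both functions have $\mu$-integral at least $\eps/4$.

\emph{Truncation.} Let $V(v)=\sum_iv_i/p_i$, so that $\int V\,d\mu=M$. We have $\bar b_i-\log p_i=D(P_{Y|X=x_i}\|P_Y)\ge0$. Thus $\log p_i\le\bar b_i\le0$ and $\log(p_i/K)\le\bar a_i\le0$. Jensen's inequality now gives $|P_l(v)|\le\log(2MKV(v))$.

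For $0<\delta<1$, put $E=\{V\le M/\delta\}$ and $\Lambda=\log(2M^2K/\delta)$. Then $|P_l|\le\Lambda$ on $E$. Markov's inequality gives $\mu(E^c)\le\delta$, and Jensen's inequality gives $\int_{E^c}|P_l|\,d\mu\le\delta\Lambda$. Take $\delta$ to be a small absolute constant times $\eps/\log(MK/\eps)$. Then $\Lambda=O(\log(MK/\eps))$ and $\delta\Lambda\le\eps/8$. Hence $\int_EP_l\,d\mu\ge\eps/8$.

\emph{Good pairs.} Call $(v^1,v^2)\in E^2$ good if some convex combination of $(P_1,P_2)(v^1)$ and $(P_1,P_2)(v^2)$ has both coordinates non-negative. For $s\in[0,1]$, the set
\[
W_s=\{v\in E:(1-s)P_1(v)+sP_2(v)\ge0\}
\]
has $\mu$-measure at least $\kappa=\eps/(8\Lambda)$. Let $W_s^1=W_s\cap\{P_1\ge P_2\}$ and $W_s^2=W_s\cap\{P_1\le P_2\}$. The two sets $\{s:\mu(W_s^l)\ge\kappa/2\}$, $l=1,2$, are closed and cover $[0,1]$.

If they share a point $s$, every pair in $W_s^1\times W_s^2$ is good: take the convex combination whose two coordinates are equal. If they are disjoint, one of them is all of $[0,1]$. Then $W_1^1$ or $W_0^2$ has measure at least $\kappa/2$, and both $P_l$ are non-negative on that set. In either case, two proposals form a good pair with probability at least $q=\kappa^2/(4B^2)$.

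\emph{The gain.} For a good pair, divide the total mass $t=\eps\delta/(8M)$ according to its convex combination. Then $z_i/p_i\le tM/\delta=\eps/8$ and $\sum_lt_l\tilde g(v^l)\ge-t\sigma\ge-\sigma$. These masses are feasible for \eqref{qp}, with objective at most $-t\eps/4+t\eps/8$. So we may take $\eta=\eps^2\delta/(64M)$. Substituting $\delta$, $\Lambda$ and $B$ gives the stated bound.
\end{proof}

\begin{theorem}\label{thm:main}
For every $P_{S,X}$, every $R\in[0,H(X)]$ and every finite feasible start, the iterates of Algorithm~\ref{alg} are feasible and the error $\tau_n=F(u^{(n)})-F^\star$ is non-increasing. Moreover:
\begin{enumerate}
\item For $0<\eps\le1/2$, the first index $n_\eps$ with $\tau_{n_\eps}\le\eps$ satisfies
\[
\E\,n_\eps\le M\log^3M\cdot(M_\eps K/\eps)^{O(K)}\le M\log^3M\cdot(K/\eps)^{O(K^2)}.
\]
\item Almost surely, only finitely many exchanges occur, $u^{(n)}$ converges to a global minimizer of \eqref{pf}, and $\tau_n=o(1/n)$.
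\end{enumerate}
\end{theorem}
\begin{proof}
Feasibility and monotonicity follow from \eqref{ins} and Lemma~\ref{lem:descent}. For $n\ge1/\eta$, a gain of at least $\eta$ triggers an exchange. Lemma~\ref{lem:gain} therefore gives
\[
\E[\tau_{n-1}-\tau_n]\ge\eta q\Pr(n_\eps\ge n).
\]
Summing and using $\tau_0\le\log K$, we get $\E\,n_\eps\le1/\eta+(\log K)/(\eta q)$. This proves the first part. It also shows that $\tau_n\to0$ almost surely.

Fix a run with $\tau_n\to0$, and apply Lemma~\ref{lem:kl} with $F_0=F^\star$. The lemma holds on all alphabets, so exchanges do not affect it. Unless the error reaches zero, the AEM steps increase its reciprocal by amounts tending to infinity, as in \eqref{rate}. Exchanges do not decrease the reciprocal. Hence $\tau_n=o(1/n)$.

An exchange at iteration $n$ requires $\tau_{n-1}\ge1/n$, which fails for all large $n$. From some point on, the run is therefore plain AEM on a fixed alphabet. It converges by Theorem~\ref{thm:conv}, and its limit is feasible with value $F^\star$.
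\end{proof}

The first part uses only feasibility and monotonicity of the AEM step. In the second part, it is the AEM step that gives the faster rate and makes the exchanges stop. In view of \cite{bruno}, a bound polynomial in $M$, $K$ and $1/\eps$ together should not be expected.

\subsection{Global Convergence without Exchanges}

The randomness can instead be placed in the start. Let $\rho$ be a law on $\Delta^\circ$ with full support, mean $p$ and $G(\rho)>\hat R$. For $R<H(X)$, the Dirichlet law with parameter $tp$ and $t=(H(X)-R)/2$ qualifies. Indeed, writing $\Psi$ for the digamma function, its mean entropy is $\Psi(t+1)-\sum_ip_i\Psi(tp_i+1)\le\pi^2t/6<H(X)-R$. Draw $\xi_1,\dots,\xi_N$ independently from $\rho$ and set
\begin{equation}\label{start}
u_{ij}^{(0)}=p_i\,\xi_{ij}\Big/\sum_{j'}\xi_{ij'}.
\end{equation}

\begin{theorem}\label{thm:wide}
For every $P_{S,X}$ and every regular $R$, there are $C,c>0$, depending only on $P_{S,X}$, $R$ and $\rho$, with the following property. With probability at least $1-Ce^{-cN}$, the start \eqref{start} is feasible and AEM without exchanges converges to a global minimizer of \eqref{pf}.
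\end{theorem}

The proof is given in Appendix~\ref{app:wide}.

\section{Examples}

Two examples show the limits of AEM without exchanges. Let $h$ denote binary entropy.

\subsection{A Limit That Is Not Stationary}

Let $X$ be uniform on three letters and $S=\mathbf 1\{X=x_3\}$. Consider the mechanisms with columns $(1,t,0)/3$ and $(0,1-t,1)/3$, where $0<t<1$. AEM preserves this family. We have
\[
I(X;Y)=h\Big(\frac{1+t}3\Big)-\frac{h(t)}3,\qquad F'(t)=\frac13\log\frac{2-t}{1-t}>0.
\]
The first function is strictly convex, with minimum $\frac23\log2$ at $t=1/2$. Take $R=\frac23\log2$ and $t_0>1/2$. The condition $\Gamma\ge\hat R$ reads
\[
G(t_n)+G'(t_n)(t_{n+1}-t_n)\ge G(1/2),
\]
which forces $t_{n+1}>1/2$. By descent, $t_n$ decreases to some $t_\infty\in[1/2,t_0]$. Stationarity would require $F'(t_\infty)=\lambda G'(t_\infty)$. But $G'(1/2)=0$, and $\lambda=0$ if $t_\infty>1/2$. So the stationarity claim of \cite[Theorem 2]{aem} does not hold for general feasible starts, and regularity is needed in Theorem~\ref{thm:conv}.

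\subsection{A Trap on Every Large Alphabet}

Let $X$ be a uniform bit and let $\sS$ be the binary symmetric channel with crossover $0.1$. Identify a posterior with its second coordinate. Let $\mu^\circ$ put mass $1/6$ at $0$ and $5/6$ at $w^\circ=0.6$, and let $R\approx0.1323$ be its utility. This threshold is regular, since flat binary mechanisms have utility $0$ or $H(X)$. The leakage of $\mu^\circ$ exceeds $0.072$, while an erasure mechanism with the same utility leaks less than $0.071$.

Choose $\theta^\circ$ so that $L(w):=L_{\theta^\circ}(w)=D(\sS w\|\sS w^\circ)-\lambda^\circ D(w\|w^\circ)$ vanishes at $0$. Then $\lambda^\circ\approx0.557$, $L''(w^\circ)\approx0.307$ and $\theta(\mu^\circ)=\theta^\circ$. Near $0$ we have $L(w)\sim\lambda^\circ w\log(1/w)$. The map $\hat T_{\theta^\circ}$ fixes $0$ and $w^\circ$, with derivatives $0$ and $1-0.24L''(w^\circ)\in(0,1)$. These two points therefore have a compact neighborhood $U$ in $[0,1]$ on which $L$ is otherwise positive, and which $\hat T_\theta$ maps into itself for all $\theta$ near $\theta^\circ$.

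Let $\mathcal T$ be the set of feasible laws on $U$ with $F\le F(\mu^\circ)+\delta$. By \eqref{dual}, $F\ge F(\mu^\circ)$ on $\mathcal T$, and these weakly compact sets shrink to $\{\mu^\circ\}$ as $\delta\downarrow0$. The multipliers are continuous at $\mu^\circ$ by Lemma~\ref{lem:cont}. So for small $\delta$, AEM never leaves $\mathcal T$.

Take $w'$ slightly above $0.6$. The law on $\{0,w'\}$ with mean $1/2$ is strictly feasible and has $F<F(\mu^\circ)+\delta$. For large $N$, the start \eqref{start} thus lies in $\mathcal T$ if the first $\lfloor N/(2w')\rfloor$ samples fall in a fixed small neighborhood of $w'$ and the rest fall in one of $0$. This has probability at least $e^{-C'N}$ for a constant $C'$. Hence the failure probability in Theorem~\ref{thm:wide} has the right exponential order, and plain AEM does not have the almost sure guarantee of Theorem~\ref{thm:main}.

\section{Conclusion}

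With a two-letter exchange step, AEM converges almost surely to a global optimum of the PF problem for every finite source and threshold. For a fixed private alphabet, the expected number of iterations is polynomial in $1/\eps$ and nearly linear in $|\mathcal X|$. We have not optimized the exponent in $K$ or tested the method numerically. The rate $o(1/n)$ and the constants in Theorem~\ref{thm:wide} depend on the instance and are not explicit. Whether Theorem~\ref{thm:wide} holds at the finitely many non-regular thresholds remains open.

\appendices

\section{Proof of the Uniform Descent Estimate}\label{app:kl}

``Definable'' means first-order definable, with parameters, in the real field with the exponential function. This structure is o-minimal \cite{wilkie}. We use two consequences \cite{vdd}. A definable family of nonempty sets has a definable selection. A definable function of $\tau>0$ is $C^1$, monotone and of constant sign near $0$, and so has a limit in $[-\infty,\infty]$. All limits below are taken as $\tau\downarrow0$. The method of differentiating along a definable curve comes from \cite{kurdyka}.

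\subsection{Reduction to a Curve}

Let $\psi(\tau)$ be the smaller of $\tau$ and the infimum of $\cE(u,\theta)$ over all $\theta$ and all feasible $u$ with $F(u)=F_0+\tau$. For fixed $\theta$, the constraints and $\cE$ depend only on the $\mu$-mean of the bounded vector
\[
\Big(w,\ f(w),\ g(w),\ \sum_iw_i\chi(\ell_i(w;\theta))\Big).
\]
The mean of a bounded random vector lies in the convex hull of its range. By Carath\'eodory's theorem, $M+3$ letters therefore suffice in the infimum. Thus $\psi$ is definable. Since $0\le\psi(\tau)\le\tau$, it is non-decreasing near $0$.

If $\lim\psi/\tau>0$, Lemma~\ref{lem:kl} follows. Otherwise select a definable curve $(u(\tau),\theta(\tau))$ on $M+3$ letters with
\[
F=F_0+\tau,\qquad\sigma:=G-\hat R\ge0,\qquad\cE\le\psi+\tau^2=o(\tau).
\]
Near $0$, each $u_{ij}$ is either positive or identically zero. We omit zero columns, and we omit zero entries from sums involving $a$, $b$ or $\ell$. Write $a_{ij},b_{ij},\ell_{ij}$ for the values at $w_j$. Let $\bar r_j$ and $\bar w_j$ be the limits of $r_j$ and $w_j$. For each $i$ there is a $j$ with $\bar r_j\bar w_{ij}>0$. At that entry, $a_{ij}$, $b_{ij}$ and $\ell_{ij}$ are bounded, so $\alpha_i=O(1+\lambda)$.

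It suffices to show that $\cE^{-1/2}$ is integrable near $0$. Then so is $(\psi+\tau^2)^{-1/2}$. This forces $\lim\psi/\tau^2=\infty$, and integrability of $\psi^{-1/2}$ follows. One of the next two cases holds for all small $\tau$.

\subsection{The Case $\lambda\le\tau^{-4}$}

Differentiating $F=F_0+\tau$ and using $\sum_ju_{ij}'=0$ gives
\begin{equation}\label{chain}
1=\sum_{i,j}\ell_{ij}u_{ij}'+\lambda\sigma'.
\end{equation}
Let $(k,z)$ be either $(\lambda,\sigma)$ with $\sigma>0$, or $(\ell_{ij},u_{ij})$ with $\ell_{ij}>1$. Since $\chi(t)\ge t/3$ for $t\ge1$, we have $0\le kz\le3\cE$. Since $-b_{ij}\le\log(1/u_{ij})$ and $\sigma$ is bounded, we also have $k=O(\tau^{-4}z^{-1/2})$.

We claim that $kz'\to0$. If $\tau z'/z$ is bounded, then $kz'=O(\cE/\tau)\to0$. Otherwise $\tau z'/z\to+\infty$, because $z$ is bounded. Then $z=O(\tau^m)$ for every $m$, and l'H\^opital's rule gives $(\sqrt z)'=o(\tau^4)$. Again $kz'=O(\tau^{-4}|(\sqrt z)'|)\to0$.

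For $t\le1$ we have $\chi(t)\ge t^2/3$. So each remaining term of \eqref{chain} satisfies $|\ell_{ij}u_{ij}'|\le2\sqrt{3\cE}\,|(\sqrt{u_{ij}})'|$. For small $\tau$ it follows that
\[
\cE^{-1/2}\le4\sqrt3\sum_{i,j}|(\sqrt{u_{ij}})'|.
\]
The right side is integrable, since each $\sqrt{u_{ij}}$ is bounded and monotone.

\subsection{The Case $\lambda>\tau^{-4}$}

We show that this case cannot occur. Put $\beta_i=\alpha_i/\lambda$ and $\epsilon_j=(r_j+\cE)/\lambda$. We have $\lambda(b_{ij}-\beta_i)=a_{ij}-\ell_{ij}$, $\sum_iu_{ij}|a_{ij}|\le r_j\log K$ and $|t|\le1+\chi(t)$. Therefore
\begin{equation}\label{nearflat}
\sum_iu_{ij}|b_{ij}-\beta_i|=O(\epsilon_j).
\end{equation}
Using an entry with $\bar r_j\bar w_{ij}>0$, we see that $\beta_i$ has a finite limit $\bar\beta_i$. Let $d_i=e^{\beta_i-\bar\beta_i}-1\to0$. For all $i,j$,
\begin{equation}\label{entry}
u_{ij}=r_j\bar w_{ij}(1+d_i)+O(\epsilon_j).
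\end{equation}
This follows from \eqref{nearflat} in each of three cases:
\begin{itemize}
\item If $\bar w_{ij}=0$, then in fact $u_{ij}=o(\epsilon_j)$.
\item If $\bar w_{ij}\notin\{0,e^{\bar\beta_i}\}$, then $r_j=O(\epsilon_j)$.
\item If $\bar w_{ij}=e^{\bar\beta_i}$, the error is $u_{ij}(1-e^{\beta_i-b_{ij}})=O(\epsilon_j)$.
\end{itemize}

Summing \eqref{entry} over $i$ gives $r_j\ip{\bar w_j}{d}=O(\epsilon_j)$. Hence $(\bar r_j-r_j)\ip{\bar w_j}{d}=o(1/\lambda)$, whether $\bar r_j$ is positive or zero. Summing over $j$, and using $p=\sum_j\bar r_j\bar w_j$, gives
\[
\frac{p_id_i}{1+d_i}=\sum_j(\bar r_j-r_j)\bar w_{ij}+O(1/\lambda).
\]
Multiply by $d_i$ and sum over $i$. We obtain $|d|^2=o(1/\lambda)$.

Let $J=\{j:\lim r_j/\tau>0\}$ and fix $j\in J$. Then $\epsilon_j=O(r_j/\lambda)$, so the second case above is excluded. Moreover $|w_j-\bar w_j|=o(\lambda^{-1/2})=o(\tau^2)$, and $w_j$ has mass $o(1/\lambda)$ outside the support of $\bar w_j$. A Taylor expansion gives $D(\bar w_j\|w_j)=o(1/\lambda)$. On the support of $\bar w_j$ we have $\chi(\ell_{ij})\le\cE/u_{ij}\to0$. Consequently
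\[
o(1)=\sum_i\bar w_{ij}\ell_{ij}=\ip{\bar w_j}{a(w_j)}+\lambda\ip{\bar w_j}{\beta-\bar\beta}+\lambda D(\bar w_j\|w_j).
\]
Thus $\ip{\bar w_j}{\lambda(\bar\beta-\beta)}\to f(\bar w_j)$ for all $j\in J$. The range of a linear map between finite-dimensional spaces is closed. So some fixed $\zeta\in\R^M$ satisfies $f(\bar w_j)=\ip{\bar w_j}{\zeta}$ for all $j\in J$.

By \eqref{holder}, $f(w_j)=\ip{w_j}{\zeta}+o(\tau)$ for $j\in J$. The other letters have mass $o(\tau)$. Hence $F_0+\tau=\ip{p}{\zeta}+o(\tau)$, which is impossible. \hfill$\square$

\section{Analysis of AEM from a Large Random Start}\label{app:wide}

We first run AEM from $\rho$ itself, taking $\mathcal Y=\Delta^\circ$, $\nu=\rho$ and $u^{(0)}(y)=y$. By Theorem~\ref{thm:conv}, the iterates converge to a stationary $u^\infty$, and $\theta_n\to\theta_\infty$. Write $L=L_{\theta_\infty}$, so that $L_{\theta_n}\to L$ uniformly. As in \cite{chizatbach}, we show that a non-optimal limit would force some letters to gain unbounded mass. An additional difficulty is that $\hat T_\theta$ need not be onto when $\lambda=0$.

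Call $i$ and $i'$ adjacent if $s_{ki}s_{ki'}>0$ for some $k$, and call the connected components \emph{blocks}. For a set $A$ of source letters, let $\Delta_A^\circ$ be the open face with support $A$. For $w\in\Delta^\circ$ and a block $A$, put $\pi_A=\sum_{i\in A}w_i$ and $w^A=w\mathbf 1_A/\pi_A$. The definitions give
\begin{equation}\label{blocks}
(T_\theta w)\mathbf 1_A=\pi_A^\lambda\,T_\theta w^A,\qquad L_\theta(w)=\sum_A\pi_AL_\theta(w^A)-(1-\lambda)H(\pi).
\end{equation}
Let $\Sigma_n=\hat T_{\theta_{n-1}}\cdots\hat T_{\theta_0}(\Delta^\circ)$. If an open set meets $\Sigma_n$, it contains $w^{(n)}(y)$ for a set of $y$ of positive measure. Call $v,w\in\Delta^\circ$ \emph{interlaced} if there is one number $\kappa$ such that
\[
\min_{i\in A}\log(v_i/w_i)\le\kappa\le\max_{i\in A}\log(v_i/w_i)\quad\text{for every block }A.
\]

\begin{lemma}\label{lem:reach}
Given $w\in\Sigma_n$ and a point of $\Delta_A^\circ$ for each block $A$, there is $v\in\Sigma_n$, interlaced with $w$, whose parts $v^A$ are the given points.
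\end{lemma}
\begin{proof}
For $n=0$, give $v$ the block masses of $w$ and take $\kappa=0$. By \eqref{blocks} and induction, it suffices to show that $\hat T_\theta$ maps each $\Delta_A^\circ$, $A$ a block, onto itself and preserves interlacing.

Given $x\in\Delta_A^\circ$, minimize $(1+\lambda)g(w)-f(w)-\ip{w}{\alpha+\log x}$ on the closed face. At a boundary point, some $i\in A$ outside the support is adjacent to the support. Mixing in $e_i$ with weight $t$ changes the objective by $(1+\lambda-\varsigma)t\log t+O(t)$, where $\varsigma=\sum_{k:(\sS w)_k=0}s_{ki}<1$. So a minimizer is interior, and its Lagrange condition is $\hat T_\theta w=x$.

Next let $d=\log(v/w)$. For $i\in A$, the difference $a_i(v)-a_i(w)$ lies in $[\min_Ad,\max_Ad]$. Hence
\[
\log\frac{(T_\theta v)_i}{(T_\theta w)_i}=(1+\lambda)d_i-a_i(v)+a_i(w)
\]
is at least $\lambda\kappa$ where $d$ is largest on $A$, and at most $\lambda\kappa$ where it is smallest. Normalization adds a common constant.
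\end{proof}

\begin{lemma}\label{lem:trap}
Fix an open face $\Delta_A^\circ$. For almost every $\gamma\in\R$, the set $\{w\in\Delta_A^\circ:L(w)<\gamma\}$ is mapped into itself by $\hat T_{\theta_n}$ for all large $n$.
\end{lemma}
\begin{proof}
By Sard's theorem, almost every $\gamma$ is not a critical value of $L$ on any open face, vertices included. Suppose that the claim fails for such a $\gamma$. Along a subsequence there are $w_n\to w$ with $L(w_n)<\gamma\le L(\hat T_{\theta_n}w_n)$. By \eqref{one}, $L(w)=\gamma$ and $D(w_n\|\hat T_{\theta_n}w_n)\to0$. On the support of $w$ this gives $\ell_i(w_n;\theta_n)+\log|T_{\theta_n}w_n|\to0$. So $\ell_i(w;\theta_\infty)$ is constant on that support, and $w$ is a critical point on its face. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:opt}
The limit $u^\infty$ is a global minimizer.
\end{lemma}
\begin{proof}
\emph{Suppose $\lambda_\infty<1$.} By stationarity and \eqref{dual}, it suffices to show $L\ge0$. If this fails, take $v\in\Delta^\circ$ with $L(v)<0$, and let $\omega_A$ be its block masses. By \eqref{blocks}, there are levels $\gamma_A>L(v^A)$ allowed by Lemma~\ref{lem:trap} with $\sum_A\omega_A\gamma_A<(1-\lambda_\infty)H(\omega)$. By Lemmas~\ref{lem:reach} and~\ref{lem:trap}, a set of letters of positive measure has $L(w^A)<\gamma_A$ for all blocks and all large $n$. For these letters, \eqref{blocks} and \eqref{one} show that step $n$ increases $\sum_A\omega_A\log(r\pi_A)$ by
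\[
\sum_A\omega_A\Big((1-\lambda_n)\log\frac1{\pi_A}+\log|T_{\theta_n}w^A|\Big)\ge(1-\lambda_n)H(\omega)-\sum_A\omega_A\gamma_A-o(1).
\]
The right side has a positive limit. Thus $r^{(n)}(y)\to\infty$ on a set of positive measure, contrary to Theorem~\ref{thm:conv}.

\emph{Suppose $\lambda_\infty\ge1$.} Then $u^\infty$ has $I(X;Y)=R$. Every mechanism satisfies
\[
I(S;Y)=I(X;Y)-H(X|S)+H(X|S,Y),
\]
so it suffices to show that $H(X|S,Y)=0$ under $u^\infty$. If not, there is a letter $y$ such that $w^{(n)}(y)\to w$, the vector $\ell(w;\theta_\infty)$ vanishes on the support of $w$, and this support contains adjacent letters $i\ne i'$.

By Lemma~\ref{lem:reach}, choose $v_n\in\Sigma_n$, interlaced with $w^{(n)}(y)$, such that $\log(v_n/w^{(n)}(y))-e_i$ is constant on each block. Then $v_n\propto w^{(n)}(y)e^{d_n}$ with $\|d_n\|_\infty\le1$ and $d_{n,i}-d_{n,i'}=1$. A subsequential limit $v$ has the same support as $w$, and $v_i/v_{i'}\ne w_i/w_{i'}$. Since $i$ and $i'$ are adjacent, data processing is strict. By \eqref{breg},
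\[
L(v)=D(\sS v\|\sS w)-\lambda_\infty D(v\|w)<0.
\]
Choose $\gamma\in(L(v),0)$ allowed by Lemma~\ref{lem:trap} on $\Delta^\circ$. Then $L(v_n)<\gamma$ for arbitrarily large $n$. So a set of letters of positive measure has $L(w^{(n)})<\gamma$ for all large $n$. By \eqref{one}, their masses grow geometrically, which again contradicts Theorem~\ref{thm:conv}.
\end{proof}

\begin{lemma}\label{lem:cont}
Let $R$ be regular. On the set of feasible posterior laws, the maps $\mu\mapsto\theta(\mu)$ and $\mu\mapsto\mu^+$ are weakly continuous at every $\mu$ with $\mu(\Delta^\circ)=1$ or $\lambda(\mu)>0$.
\end{lemma}
\begin{proof}
We have $w_ie^{\lambda b_i-a_i}\le Kw_i^\lambda$. So for fixed $\lambda>0$, the integrands defining $\alpha(\lambda)$ and $\Gamma(\lambda)$ are continuous on $\Delta$, and $\Gamma(\lambda)$ is weakly continuous in $\mu$. By regularity, $\Gamma$ is either strictly increasing or a constant larger than $\hat R$. Thus $\Gamma(\lambda)-\hat R$ is positive for $\lambda>\lambda(\mu)$ and negative for $0<\lambda<\lambda(\mu)$. This proves continuity of $\lambda(\cdot)$.

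The functions $w_ie^{\lambda b_i-a_i}$ are bounded, and they are jointly continuous at $(w,\lambda(\mu))$ for $\mu$-almost every $w$. The continuous mapping theorem gives continuity of $\alpha$, and of $\int\varphi\,d\mu^+=\int\varphi(\hat T_\theta w)|T_\theta w|\,d\mu$ for every continuous $\varphi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wide}]
Take $\bar\tau$ from Lemma~\ref{lem:kl} with $F_0=F^\star$. By Lemma~\ref{lem:opt}, the run from $\rho$ has error below $\bar\tau$ after some number $n_0$ of steps. Its posterior laws are all concentrated on $\Delta^\circ$. By Lemma~\ref{lem:cont} and $G(\rho)>\hat R$, every posterior law in some weak neighborhood $\mathcal V$ of $\rho$ is feasible and also has error below $\bar\tau$ after $n_0$ steps. From then on, a positive error $\tau$ drops by at least $\psi(\tau)$ in each step, so it tends to zero. By Theorem~\ref{thm:conv}, every run started in $\mathcal V$ converges to a global minimizer.

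The posterior law of \eqref{start} is a function of the empirical law of $\xi_1,\dots,\xi_N$. This function is weakly continuous at $\rho$ and takes the value $\rho$ there, since $\rho$ has mean $p$. So the start lies in $\mathcal V$ whenever finitely many fixed continuous functions have empirical means within a fixed distance of their $\rho$-means. Hoeffding's inequality bounds the probability of the complementary event by $Ce^{-cN}$.
\end{proof}

\end{document}
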